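# Exact Leakage of Compressed-Momentum Error Feedback in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an error-feedback buffer decays, part of the gradient never reaches the parameters. We ask how large that part is, and whether keeping more of the buffer loses less. We treat rank-$r$ compressed momentum, with momentum $\beta$ and feedback decay $\gamma$, driven by a rank-one gradient of strength $g$ in $n\times n$ Gaussian noise, as $n\to\infty$. First, there is a closed-form threshold $g_c(\beta,\gamma)$ below which the whole gradient leaks and above which a positive fraction gets through. When $2\beta>1+\gamma^2$ the threshold is set by a spectral gap that the recursion builds out of noise. Second, as $\beta,\gamma\to1$ the accumulator has an explicit Gibbs law for every cone-projection compressor, and for the rank-$r$ cone we compute the leaked fraction at every strength. The leakage is not monotone in $\gamma$. At strength $g=\chi\sqrt{1-\beta}$ with $\chi>1/\sqrt2$, it peaks at $1/(2\chi^2)$ at an intermediate decay, whereas a buffer that forgets faster than the momentum leaks less than $1/(4\chi^4)$.

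## 1 Introduction

Error feedback delivers late what a compressor cannot deliver now (Seide et al., 2014; Stich et al., 2018; Karimireddy et al., 2019). If the buffer decays, some of it is never delivered. Moayedikia (2026a) calls this loss *leakage*, and studies it for a recursion in which the compressed momentum and the compression residual are fed back with separate coefficients $\beta$ and $\gamma$. That paper bounds the leakage by the total gradient mass, a bound in which $\gamma$ cancels, and shows it to be tight up to a constant on a two-dimensional instance. It also observes that the bound is far from its simulations, and that norm inequalities cannot describe the stationary regime.

This leaves a question that a worst-case bound cannot address. Suppose a steady low-rank gradient arrives buried in noise, which is the situation low-rank compression is meant for. What fraction of it gets through, and does that fraction improve as $\gamma$ increases?

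One expects it to improve, since a larger $\gamma$ destroys less of the residual. But the buffer stores noise as well as signal, and the stored noise competes with the signal for the $r$ retained directions. We determine the outcome of this competition in the spiked Gaussian model.

Theorem 3.1 shows that the recursion has a dead zone and locates its edge. Below an explicit strength $g_c(\beta,\gamma)$ the transmitted fraction vanishes over every subexponential horizon. Above it, a positive fraction is transmitted on horizons much longer than $\log n$. On the line $\gamma=\beta$ the accumulator is a linear filter, and $g_c$ is the threshold of Baik, Ben Arous and Péché (2005), the BBP threshold. Off that line the accumulator depends on all its past singular vectors, and the classical theory does not apply.

Theorem 4.3 gives the whole transmission curve when $\beta$ and $\gamma$ are close to $1$. It contains a phase peculiar to error feedback, in which the gradient is transmitted although the accumulator has no outlying singular value. Corollary 4.4 then answers the second half of the question in the negative: the worst decay is an intermediate one, and it can leak more than a fast decay by an arbitrarily large factor.

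The model limits what can be concluded. The matrices are square, the rank is fixed, the noise is isotropic and Gaussian, and the mean gradient is constant. The threshold is proved at fixed $\beta,\gamma$, while the full curve is proved with $\beta,\gamma\to1$ before $n\to\infty$. The two results give the same threshold where they overlap (§5), but we do not prove that the limits commute along the whole curve.

## 2 Setting

### 2.1 The recursion

Fix $r\ge1$ and $\beta,\gamma\in[0,1)$, and let $\mathcal P_r$ be the rank-$r$ truncated SVD. Starting from $M_0=E_0=0$, the recursion of Moayedikia (2026a) is
$$
B_t=\beta M_{t-1}+(1-\beta)G_t+\gamma E_{t-1},\qquad M_t=\mathcal P_r(B_t),\qquad E_t=B_t-M_t. \tag{1}
$$
The parameters move by $X_{t+1}=X_t-\eta M_t$.

**Assumption 2.1 (Spiked gradients).** $G_t=g\,uv^\top+W_t$, where $u,v\in\mathbb R^n$ are fixed unit vectors and the $W_t$ are independent $n\times n$ matrices with independent $N(0,1/n)$ entries.

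These are stochastic gradients of $f(X)=g\,u^\top Xv$.

### 2.2 Transmission and leakage

For $g>0$ define the *transmission*
$$
\tau_T=\frac1{gT}\sum_{t\le T}u^\top M_tv .
$$
It is the decrease of $f$ divided by the expected decrease under uncompressed SGD. Summing (1), with $S_T=\sum_{t\le T}E_t$, gives
$$
\sum_{t\le T}M_t=\sum_{t\le T}G_t-\frac{1-\gamma}{1-\beta}S_T-\frac{\beta M_T+\gamma E_T}{1-\beta}.
$$
Up to terms that vanish with $T$, therefore, $1-\tau_T$ is the leakage term of Moayedikia (2026a, §5.3) in the direction of the gradient, as a fraction of the gradient supplied.

### 2.3 Notation

Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the operator or Euclidean norm. The parameters are *gapped* if $2\beta>1+\gamma^2$ and *ungapped* if $2\beta<1+\gamma^2$. In the gapped case put
$$
y_*^2=\frac{\beta-\gamma^2}{1-\beta},\qquad \rho^2=\frac{y_*^2-1}{y_*^2-\gamma^2}=\frac{2\beta-1-\gamma^2}{\beta-2\gamma^2+\beta\gamma^2},
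$$
with $y_*,\rho>0$. In the ungapped case put $y_*=1$ and $\rho=0$. The noise level of the accumulator is $\omega=(1-\beta)/\sqrt{1-\gamma^2}$.

## 3 The dead zone

### 3.1 Main result

**Theorem 3.1 (Exact threshold).** *Fix $r,\beta,\gamma,g$ with $2\beta\ne1+\gamma^2$, and define $g_c>0$ by*
$$
g_c^2=\frac{1-\gamma}{1+\gamma}\cdot\frac{1-\rho}{1+\rho}\cdot\frac{1+\gamma\rho}{1-\gamma\rho}. \tag{2}
$$
*Let $n\to\infty$, with $T/\log n\to\infty$ and $\log T=o(n)$.*

*(a) If $0<g<g_c$, then $\max_{t\le T}(\|M_tv\|+\|M_t^\top u\|)\to0$ in probability. In particular $\tau_T\to0$.*

*(b) If $g>g_c$, there is $c>0$, independent of $n$, such that $\mathbb P(\tau_T\ge c)\to1$.*

*(c) If $0\le g<g_c$, then in probability $\sigma_i(B_T)\to\omega(y_*+1/y_*)$ for $i\le r$, and $\sigma_{r+1}(B_T)\to2\omega$.*

The threshold does not depend on $r$. The proof is in Appendix A, and the next subsection describes its mechanism.

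### 3.2 A gap made of noise

In units of $\omega$ the bulk of the spectrum ends at $2$. Each step multiplies the retained singular values by $\beta$ and the others by $\gamma$, and then adds noise. A singular value survives the addition as an outlier only if it exceeds $1+\gamma^2$. A retained value at the edge therefore leaves the bulk exactly when $2\beta>1+\gamma^2$. The retained subspace then persists, with cosine $\rho$ between consecutive steps.

Put $h=g\sqrt{(1+\gamma)/(1-\gamma)}$. In the gapped case one step multiplies a small overlap between the retained subspace and the signal by
$$
\rho\,\frac{y_*-\gamma h}{y_*-h}.
$$
The first factor is the loss to noise. The second is the tilt towards the signal, including the part stored in the buffer. Setting the product equal to $1$ gives (2). For $h<1$ the overlap vanishes at every fixed time as $n\to\infty$, so the proof has to follow the process over a diverging number of steps.

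**Remark 3.2 (Reading a logged spectrum).** Part (c) includes $g=0$. At $\beta=0.9$ and $\gamma=0.4$, pure noise gives $\sigma_r(B_T)/\sigma_{r+1}(B_T)\to1.54$ for every fixed $r$. A gap at the truncation rank is therefore not evidence that the gradients have low rank.

### 3.3 Dependence on the decay

At $\beta=0.9$, formula (2) gives the following values.

| $\gamma$ | $0$ | $0.4$ | $0.8$ | $0.9$ | $0.95$ | $0.99$ |
|---|---|---|---|---|---|---|
| $\rho$ | $0.943$ | $0.940$ | $0.904$ | $0$ | $0$ | $0$ |
| $g_c$ | $0.172$ | $0.171$ | $0.187$ | $0.229$ | $0.160$ | $0.071$ |

A gradient of strength $0.18$ is transmitted at $\gamma=0$ and $0.4$, lost entirely at $0.8$ and $0.9$, and transmitted again at $0.95$. The recursion has two memories, the retained subspace and the buffer. Raising $\gamma$ destroys the first before the second is long enough to replace it.

## 4 The leakage at long memory

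In this section
$$
\beta=1-\varepsilon,\qquad \gamma=1-\theta\varepsilon,\qquad g=\chi\sqrt\varepsilon, \tag{3}
$$
with $\theta,\chi>0$ fixed and $\varepsilon\to0$. Thus $\theta=(1-\gamma)/(1-\beta)$ compares the two rates of forgetting.

### 4.1 The stationary law for any cone

**Proposition 4.1 (Gibbs law).** *Fix $n$ and replace $\mathcal P_r$ by a measurable metric projection onto a nonempty closed cone $S$. Write $B=M+E$ for the resulting splitting. Let $G_t=\sqrt\varepsilon\,\bar G+W_t$ for a fixed matrix $\bar G$. For small $\varepsilon$ the chain $B_t/\sqrt\varepsilon$ is positive Harris recurrent. As $\varepsilon\to0$ its stationary law converges weakly to*
$$
\pi(dB)\propto e^{-2nV(B)}dB,\qquad V(B)=\tfrac12\|M\|_F^2+\tfrac\theta2\|E\|_F^2-\langle\bar G,B\rangle, \tag{4}
$$
*and the stationary mean of $M_t/\sqrt\varepsilon$ converges to $\mathbb E_\pi M$.*

*Proof.* Projection onto a cone gives $\langle M,E\rangle=0$ (Moayedikia, 2026a, §3.1). Hence
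$$V=\tfrac12\|B\|_F^2+\tfrac{\theta-1}2\operatorname{dist}(B,S)^2-\langle\bar G,B\rangle.$$
The distance is Lipschitz, so it is differentiable almost everywhere. At such points the projection is unique and continuous, and $\nabla V=M+\theta E-\bar G$. With this expression used at all points, the rescaled chain is
$$
B\longmapsto B-\varepsilon\nabla V(B)+\sqrt\varepsilon\,W .
$$
Let $c=\min\{1,\theta\}$. Orthogonality gives $\|\beta M+\gamma E\|_F\le(1-c\varepsilon)\|B\|_F$. The expected squared norm after one step is therefore at most
$$(1-c\varepsilon)\|B\|_F^2+\varepsilon\big(n+\|\bar G\|_F^2/c\big).$$
Together with the Gaussian transition density, this gives positive Harris recurrence. It also bounds the second moments of the stationary laws $\pi_\varepsilon$ uniformly.

Let $\pi'$ be a weak limit point. Run $\lceil1/\varepsilon\rceil$ steps from $\pi_\varepsilon$, with and without the drift. The relative entropy of the two path laws is $\frac n2\varepsilon\lceil1/\varepsilon\rceil\,\mathbb E_{\pi_\varepsilon}\|\nabla V\|_F^2=O(1)$. By data processing and lower semicontinuity, $\pi'$ has finite entropy relative to a Gaussian convolution of itself. It is thus absolutely continuous, and $\nabla V$ is continuous $\pi'$-almost everywhere.

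Stationarity and Taylor's formula now give
$$\int\Big(\frac1{2n}\Delta\varphi-\langle\nabla V,\nabla\varphi\rangle\Big)\,d\pi'=0\qquad(\varphi\in C_c^\infty).$$
A stationary Fokker–Planck equation with constant nondegenerate diffusion and a measurable drift of linear growth has at most one probability solution (Bogachev et al., 2015, §4.1). Integration by parts shows that $\pi$ is one, so $\pi'=\pi$. The means converge by almost-everywhere continuity and uniform integrability. ∎

**Remark 4.2 (Distortion determines the leakage of weak gradients).** Let $S$ be the rank-$r$ or the $k$-sparse cone, at any $n$. Let $q^2=\mathbb E_\pi\|E\|_F^2/\mathbb E_\pi\|B\|_F^2$ at $\bar G=0$. To first order in $\bar G$,
$$\mathbb E_\pi M=\frac{1-q^2}{1-q^2+\theta q^2}\,\bar G .$$
Indeed, the derivative at $0$ is $H\mapsto2n\,\mathbb E[M\langle B,H\rangle]$. It commutes with signed permutations of rows and of columns, so it is scalar. Its trace is $2n\,\mathbb E\|M\|_F^2$, and integration by parts gives $n^2=2n\,\mathbb E(\|M\|_F^2+\theta\|E\|_F^2)$.

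### 4.2 The transmission curve

Return to the rank-$r$ cone and Assumption 2.1. Define
$$
\chi_1=\sqrt{\theta/2},\quad\chi_2=\frac{2-\theta}{\sqrt{2\theta}}\quad(\theta\le1),\qquad\qquad\chi_1=\chi_2=\sqrt{\frac\theta{4\theta-2}}\quad(\theta\ge1).
$$

**Theorem 4.3 (Exact transmission).** *Fix $r$, and assume (3) with $\theta\ne1$. Then $\lim_{n\to\infty}\lim_{\varepsilon\to0}\lim_{T\to\infty}\tau_T=\tau(\chi,\theta)$, where the innermost limit is almost sure and*
$$
\tau(\chi,\theta)=\begin{cases}
0, & \chi\le\chi_1\quad\text{(dead)},\\[4pt]
\dfrac{(1-\chi_1/\chi)^2}{1-\theta}, & \chi_1<\chi\le\chi_2\quad\text{(pinned)},\\[10pt]
1-\dfrac1{\chi^2\big(\chi+\sqrt{\chi^2+2-2/\theta}\,\big)^2}, & \chi>\chi_2\quad\text{(separated)}.
\end{cases} \tag{5}
$$
*Under the law (4), $\sigma_1(B)$ converges in probability to the bulk edge $\sqrt{2/\theta}$ in the pinned phase, and to a strictly larger value in the separated phase.*

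The proof is in Appendix B. The pinned phase exists only when $\gamma>\beta$. In it $\sigma_1,\dots,\sigma_{r+1}$ all merge with the edge of the noise. The recursion then transmits a positive fraction of the gradient while operating at a singular-value crossing, so no argument that assumes a spectral gap can cover this phase.

### 4.3 The worst decay

**Corollary 4.4 (Intermediate decay leaks most).** *Fix $\chi>1/\sqrt2$ and put $\theta_*=1/(2\chi^2)$. The leaked fraction $1-\tau(\chi,\theta)$ tends to $0$ as $\theta\to0$, increases strictly on $(0,\theta_*]$, and decreases strictly on $[\theta_*,\infty)$. Its maximum is $1/(2\chi^2)$, while it is less than $1/(4\chi^4)$ for every $\theta>1$.*

*Proof.* Since $\chi_1\le1/\sqrt2$, the dead phase does not occur. The pinned phase is an interval $(0,\theta_2]$ with $\theta_*<\theta_2<1$. On it $\tau=(1-xx_*)^2/(1-x^2)$, where $x=\sqrt\theta$ and $x_*=\sqrt{\theta_*}$. Therefore
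$$\frac{d\log\tau}{dx}=\frac{2(x-x_*)}{(1-x^2)(1-xx_*)},\qquad\tau(\chi,\theta_*)=1-\theta_*.$$
The last two lines of (5) agree at $\theta_2$. The third line is strictly increasing in $\theta$ and equals $1-1/(4\chi^4)$ at $\theta=1$. ∎

Throughout the separated phase, then, keeping more of the residual delivers less of the gradient. Moayedikia (2026a, §6.5) suggests that an intermediate $\gamma$ should train best, because raising $\gamma$ reduces the bias at the cost of a lossier compression. In this model that exchange is available only for $\theta<\theta_*$. For larger $\theta$, raising $\gamma$ increases the bias.

## 5 Exactly computable checks

We report no simulations. Three independent comparisons test the formulas.

**The linear case.** At $\gamma=\beta$ the accumulator is asymptotically $g\,uv^\top$ plus Gaussian noise of level $\sqrt{(1-\beta)/(1+\beta)}$. These parameters are ungapped, and (2) returns that level, as the classical theory requires.

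**The common threshold.** Under (3), $\rho=0$ for $\theta<1$, and $1-\rho\sim\varepsilon\theta/(2\theta-2)$ for $\theta>1$. In both cases (2) gives $g_c/\sqrt\varepsilon\to\chi_1$. The left side comes from a dynamical instability and the right side from an equilibrium calculation.

**The classical curve.** As $\theta\to1$, (5) becomes $1-h^{-4}$ for $h=\chi/\chi_1>1$. This is the outlier $h+1/h$ times the product of overlaps $1-h^{-2}$, divided by $h$, in agreement with Benaych-Georges and Nadakuditi (2012).

## 6 Related work

The recursion, the cone abstraction and the notion of leakage are taken from Moayedikia (2026a), where (1) is extracted from the UMTAM optimizer. A decayed buffer appears earlier in Wu et al. (2018). Dion (Ahn et al., 2025) maintains its buffer in the manner of $\gamma=1$, with an approximate truncation and an orthonormalised update. At $\gamma=0$, (1) is an incremental SVD with forgetting (compare Brand, 2002).

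The nearest exact result on leakage is Moayedikia (2026b). It identifies the shift of the averaged iterate for top-$k$ compression in fixed dimension as $\gamma\to1$, in terms of the stationary mean of a Markov chain. That shift vanishes for symmetric noise. The loss computed here occurs under symmetric noise and is an effect of high dimension. Li et al. (2026) bound the spectral gap that uncompressed momentum opens between signal and noise, which corresponds to the line $\gamma=\beta$.

Outliers of a single deformed random matrix are well understood (Baik et al., 2005; Capitaine et al., 2011; Benaych-Georges and Nadakuditi, 2012). The one-step description in Appendix A belongs to that theory, and the transport of spectral measures it uses is due to Biane (1998). We prove the form we need by standard Gaussian methods (Davidson and Szarek, 2001; Pastur and Shcherbina, 2011). The new step is to iterate it over subexponentially many rounds, when each deformation is built from the earlier singular vectors.

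Wang et al. (2018) find steady-state thresholds for Oja's method, GROUSE and PETRELS, whose limits are finite-dimensional ODEs. Here the buffer makes the limiting state a spectral measure. Escape from vanishing overlap at a logarithmic cost is familiar from Ben Arous et al. (2021). Appendix B follows the spherical-integral method of Maïda (2007). Concentration of a vector at the spectral edge, which underlies the pinned phase, goes back to Kosterlitz et al. (1976).

## 7 Conclusion

In the spiked Gaussian model, decayed error feedback has a dead zone with edge (2), and at long memory its transmission is (5). Both depend non-monotonically on the decay, because the buffer stores noise along with signal. It remains to find the transmission curve at fixed $\beta,\gamma$, to treat the critical cases, and to allow rectangular matrices, anisotropic noise and ranks proportional to the dimension.

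## Appendix A. Proof of Theorem 3.1

### A.1 Normalisation

Divide $B_t,M_t,E_t$ by $\omega$ and keep their names. Put $\lambda=1-\gamma$, $\varsigma^2=1-\gamma^2$ and $\bar\beta=\max\{\beta,\gamma\}$, and let $h$ be as in §3.2. Then
$$
A_t=\beta M_t+\gamma E_t,\qquad C_t=A_t+\lambda h\,uv^\top,\qquad B_{t+1}=C_t+\varsigma W_{t+1}.
$$
Since $y_*^2=(1-\gamma^2\rho^2)/(1-\rho^2)$, the strength $g_c$ corresponds to
$$h_c=y_*\frac{1-\rho}{1-\gamma\rho}=\sqrt{\frac{(1-\rho)(1+\gamma\rho)}{(1+\rho)(1-\gamma\rho)}}\le1 .$$

Write $z(y)=y+1/y$ and $w(y)=y+\gamma^2/y$. We parametrise $z\notin[-2,2]$ by $|y|>1$. Define $\psi=2$ on $[0,1+\gamma^2]$, and $\psi(w(y))=z(y)$ for $y\ge1$. Then
$$\psi'(w(y))=\frac{y^2-1}{y^2-\gamma^2},$$
so $\psi$ is convex and $0\le\psi'<1$. The contraction $s\mapsto\psi(\bar\beta s)$ has fixed point $s_*=z(y_*)$, and $s\mapsto\psi(\gamma s)$ has fixed point $2$. In the gapped case $\beta>\gamma$, $\beta s_*=w(y_*)$ and $\psi'(\beta s_*)=\rho^2$.

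For a square matrix $A$ let $\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and $R_A(z)=(z-\hat A)^{-1}$. Put $x_\pm=(u,\pm v)/\sqrt2$, $\mathsf X=[x_+,x_-]$ and $D=\operatorname{diag}(h,-h)$, so that $\hat C_t=\hat A_t+\lambda\mathsf XD\mathsf X^\top$.

Write $M_t=U_t\Sigma_tV_t^\top$, with singular vectors $u_{t,i},v_{t,i}$ chosen measurably. Let $Z_t$ have columns $(u_{t,i},v_{t,i})/\sqrt2$, which are the top $r$ eigenvectors of $\hat B_t$. The overlaps are
$$
a_t=\|Z_t^\top x_+\|,\qquad b_t=\|Z_t^\top x_-\|,\qquad Y_t=a_t+b_t,\qquad d_t=a_t-b_t .
$$
Note that $Z_t^\top x_\pm=(U_t^\top u\pm V_t^\top v)/2$.

### A.2 One step

**Lemma A.1.** *Let $C$ be deterministic and $B=C+\varsigma W$. Put $m(z)=\frac1{2n}\operatorname{tr}R_B(z)$ and $w_C(z)=z-\varsigma^2\mathbb Em(z)$.*

*(i) For $\operatorname{Im}z>0$ and unit vectors $x,x'$, both $m(z)-\mathbb Em(z)$ and $x^\top[R_B(z)-R_C(w_C(z))]x'$ have sub-Gaussian norm $O(n^{-1/2}(1+(\operatorname{Im}z)^{-4}))$.*

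*(ii) The variable $\sigma_i(B)-\mathbb E\sigma_i(B)$ has sub-Gaussian norm $O(n^{-1/2})$. With $C'=C-\mathcal P_{i-1}(C)$, every $w>\sigma_i(C)$ satisfies $\mathbb E\sigma_i(B)\le w+\frac{\varsigma^2}{2n}\operatorname{tr}R_{C'}(w)$.*

*Proof.* The fluctuations are bounded by Gaussian concentration, since resolvent entries are $(\operatorname{Im}z)^{-2}$-Lipschitz in $B$ and singular values are $1$-Lipschitz.

For the mean in (i), write $R=R_B(z)$ in $n\times n$ blocks. Both diagonal blocks have trace $nm$. Gaussian integration by parts gives
$$
(z-\hat C)\,\mathbb ER=I+\varsigma^2\,\mathbb E\left[\left(mI+\frac1n\begin{pmatrix}0&R_{21}^\top\\R_{12}^\top&0\end{pmatrix}\right)R\right].
$$
Hence $(w_C-\hat C)\mathbb ER=I+O(n^{-1/2}(1+(\operatorname{Im}z)^{-3}))$ in operator norm. Since $\operatorname{Im}w_C\ge\operatorname{Im}z$, (i) follows.

For (ii), $\sigma_i(B)\le\|C'+\varsigma W\|$. Let $\Gamma$ be standard Gaussian in $\mathbb R^{2n}$. The Sudakov–Fernique inequality bounds the mean of this norm by
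$$\mathbb E\max_{\|\xi\|^2=2}\Big[w-\tfrac12\xi^\top(w-\hat C')\xi+\varsigma n^{-1/2}\Gamma^\top\xi\Big].$$
Drop the constraint and maximise. ∎

In the gapped case we also need an integrated error. With $\mathcal D=[s_*-1,s_*+1]+i(0,1]$, put
$$
\zeta_{t+1}=\int_{\mathcal D}(\operatorname{Im}z)^4\,\big\|\mathsf X^\top[R_{B_{t+1}}(z)-R_{C_t}(w_{C_t}(z))]Z_t\big\|\,d^2z .
$$
By Lemma A.1, its sub-Gaussian norm conditional on the past is $O(n^{-1/2})$.

### A.3 Limit orbits

Let $N_t=\varsigma\sum_{j<t}\gamma^jW_{t-j}$. There are events $\mathcal G_n$, with $\mathbb P(\mathcal G_n)\to1$, on which the following hold uniformly in $t\le2T$.

- $\|W_t\|\le3$, $\|N_t\|\le2+o(1)$ and $\zeta_t=o(1)$.
- The empirical spectral law of $\hat N_t$ is within $o(1)$ of the semicircle law of variance $1-\gamma^{2t}$.
- The errors in Lemma A.1, applied conditionally to $C_t$ and to $A_t$, are $o(1)$. This holds for each fixed $i$ and each $z$ with rational coordinates. The test vectors are $x_\pm$, the columns of $Z_t$, and the first $i$ eigenvectors of $\hat C_t$ and $\hat A_t$.

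Indeed, at a fixed tolerance each requirement fails at a given time with probability at most $e^{-cn}$. A union bound over $t$ and a diagonal argument give $\mathcal G_n$. Since $\|A_t\|\le\bar\beta\|B_t\|$, the norms of $A_t,B_t,C_t$ are bounded on $\mathcal G_n$ by a constant $K$.

Take any $n_k\to\infty$, outcomes in $\mathcal G_{n_k}$, and times $t_k\to\infty$ with $t_k\le T$. Along a subsequence, the following converge at time $t_k+j$ for every $j\in\mathbb Z$:

- each singular value of fixed index;
- the vectors $U^\top u$ and $V^\top v$;
- the $2\times2$ spectral measures of $\hat A,\hat B,\hat C$ at $\mathsf X$.

We call the limit, indexed by $j$, a *limit orbit*, and keep the same symbols for limiting quantities. "By compactness" means that a sequence of counterexamples would produce a limit orbit contradicting what has been proved. Put $F_t(y)=\mathsf X^\top R_{B_t}(z(y))\mathsf X$.

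**Lemma A.2.** *Along any such sequence $w_{C_t}(z(y))\to w(y)$. On the limit orbit,*
$$
F_{t+1}(y)=\mathsf X^\top R_{C_t}(w(y))\mathsf X,\qquad\sigma_i(B_{t+1})=\psi(\sigma_i(C_t)),\qquad\sigma_i(A_t+\varsigma W_{t+1})=\psi(\sigma_i(A_t)).
$$
*Moreover, $\sigma_1(B_t)=2$ implies $Y_t=0$.*

*Proof.* Unrolling gives
$$B_t=N_t+\sum_{j<t}\gamma^j\big[\lambda h\,uv^\top+(\beta-\gamma)M_{t-1-j}\big].$$
For every $J$, the sum is within $O(\gamma^J)$ of a matrix of rank at most $rJ+1$. So $\hat B_t$ has a limiting semicircle law of variance $1$, and $\hat A_t,\hat C_t$ have one of variance $\gamma^2$. Only boundedly many eigenvalues lie at any fixed distance outside these supports. The Stieltjes transforms at $z(y)$ and $w(y)$ respectively are both $1/y$. This gives the limit of $w_{C_t}$, and Lemma A.1(i) gives the formula for $F_{t+1}$.

Thus spectral mass of $\hat C_t$ at $\alpha$ is sent to the probability measure with Stieltjes transform $1/(w(y)-\alpha)$. For $\alpha>1+\gamma^2$ this measure has an atom of mass $\psi'(\alpha)>0$ at $\psi(\alpha)$. It has no atom in $(-2,2)$, where $\operatorname{Im}w>0$. It has none at $\pm2$, where $z\mp2$ vanishes to second order in $y$ and $w-\alpha$ to at most first order. If $\sigma_1(B_t)=2$, a positive overlap would create an atom at $2$. This proves the last claim.

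Lemma A.1(ii) gives $\sigma_i(B_{t+1})\le\psi(\sigma_i(C_t))$. If the right side is $2$, the bulk gives equality. Otherwise apply Lemma A.1(i) to the first $i$ eigenvectors of $\hat C_t$. For every $s<\psi(\sigma_i(C_t))$, the spectral projector of $\hat B_{t+1}$ onto $(s,\infty)$ is asymptotically positive definite on their span, so it has rank at least $i$. The same argument applies to $A_t$. ∎

Call a limit orbit *silent* if $Y_t=0$ for all $t\le0$. Put $\bar h=\max\{h,1\}$.

**Lemma A.3.** *A silent orbit exists only if $h\le y_*$. On it, for all $t\le1$,*
$$F_t(y)=(y-D)^{-1},\qquad\sigma_1(B_t)=\dots=\sigma_r(B_t)=s_*,\qquad\sigma_{r+1}(B_t)\le z(\bar h).$$
*If $h=y_*>1$, then $\sigma_{r+1}(B_t)=s_*$ and $\sigma_{r+2}(B_t)\le\psi(\gamma s_*)<s_*$. In the ungapped case with $h<1$, one has $\|C_0\|<1+\gamma^2$.*

*Proof.* Let $t\le0$. The matrices $\hat A_t$ and $\gamma\hat B_t$ differ only on $2r$ common eigenvectors, and these are asymptotically orthogonal to $\mathsf X$. Hence $\mathsf X^\top R_{A_t}(w(y))\mathsf X=\gamma^{-1}F_t(y/\gamma)$, read as $I/y$ if $\gamma=0$. By Woodbury's identity, $Q_t(y)=yI-F_t(y)^{-1}$ satisfies
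$$
Q_{t+1}(y)=\gamma Q_t(y/\gamma)+\lambda D, \tag{6}
$$
with the first term absent if $\gamma=0$. For large $|y|$ the $Q_t$ are bounded uniformly in $t$. Iterating into the past gives $Q_t=D$. By analytic continuation,
$$F_t(y)=(y-D)^{-1},\qquad\mathsf X^\top R_{A_t}(w(y))\mathsf X=(y-\gamma D)^{-1},$$
the second for $|y|>\gamma$.

Take real $y>\gamma$ outside a countable set, and count eigenvalues above $w(y)$. Adding $\lambda h\,x_+x_+^\top$ to $\hat A_t$ raises the count by one exactly when $\lambda h/(y-\gamma h)>1$, that is, when $\gamma h<y<h$. Subtracting $\lambda h\,x_-x_-^\top$ then leaves it unchanged, because the relevant resolvent entry is $1/(y+\gamma h)>0$. For such $y>1$, Lemma A.2 gives
$$
\#\{i:\sigma_i(B_{t+1})>z(y)\}=\#\{i:\psi(\sigma_i(A_t))>z(y)\}+\mathbf 1\{\gamma h<y<h\}. \tag{7}
$$
In particular
$$
\psi(\sigma_i(A_t))\le\sigma_i(B_{t+1})\le\max\{\psi(\sigma_i(A_t)),z(\bar h)\}. \tag{8}
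$$
Iterating the upper bound into the past yields $\sigma_1(B_t)\le\max\{s_*,z(\bar h)\}$.

Suppose $h>y_*$. Then $\psi(\sigma_1(A_{-1}))\le\psi(\bar\beta z(h))<z(h)$, so (7) gives $\sigma_1(B_0)=z(h)>\sigma_2(B_0)$. The function $F_0$ has a pole at $z(h)$, and only the top eigenvector can carry the corresponding atom. Hence $Y_0>0$, a contradiction.

So $h\le y_*$ and $\sigma_1(B_t)\le s_*$. In the ungapped case all singular values of fixed index equal $2$. If also $h<1$, choose $y\in(\max\{h,\gamma\},1)$ with $w(y)>2\bar\beta\ge\|A_0\|$. The count then gives $\|C_0\|\le w(y)<1+\gamma^2$.

In the gapped case, $\sigma_i(A_t)$ equals $\beta\sigma_i(B_t)$ for $i\le r$ and $\gamma\sigma_i(B_t)$ for $i>r$. Iterating (8) gives $\sigma_r(B_t)\ge s_*$ and $\sigma_{r+1}(B_t)\le z(\bar h)$. The claims for $h=y_*$ follow from (7). ∎

### A.4 Small overlaps

Given $\ell$ and $\delta$, call a time $t>\ell$ *quiet* if $Y_{t-\ell},\dots,Y_t\le\delta$.

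**Lemma A.4.** *Let $h\ne h_c$. There are $\ell,\delta,K_0>0$ and $\nu\in(0,1)$ such that the following hold on $\mathcal G_n$, for large $n$, uniformly over quiet $t\le T$.*

*(a) If $h<h_c$, then $Y_{t+1}\le(1-\nu)Y_t+o(1)$.*

*(b) If $h_c<h\le y_*$ and $Y_{t+1}\le\delta$, then*
$$d_{t+1}\ge d_t+\nu Y_t-K_0\zeta_{t+1}. \tag{9}$$
*This remains true if $d_t,Y_t,\zeta_{t+1}$ are computed with $O_1B_tO_2^\top$ in place of $B_t$, keeping $B_{t+1}$, for orthogonal matrices with $\|O_i-I\|\le n^{-1/3}$.*

*(c) If $h>y_*$, there is no quiet time.*

*Proof.* Quiet times with $\ell\to\infty$ and $\delta\to0$ produce silent orbits, so Lemma A.3 gives (c). In the ungapped case with $h<h_c=1$, it also gives $\ell,\delta$ for which $\|C_t\|\le1+\gamma^2$ at quiet times. With these $\ell,\delta$ fixed, Lemma A.2 gives $Y_{t+1}=o(1)$, which proves (a) in that case.

It remains to treat gapped parameters with $h\le y_*$. By compactness it suffices to work along a sequence converging to a silent orbit. The resolvent identity gives exactly
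$$
\mathsf X^\top R_{C_t}(w)Z_t=\big(I+\lambda\,\mathsf X^\top R_{C_t}(w)\mathsf XD\big)\,\mathsf X^\top Z_t\,(w-\beta\Sigma_t)^{-1}.
$$
At $w=w_{C_t}(z)$, the outer factors are $O(1+1/\operatorname{Im}z)$. They converge to $(y-\gamma D)(y-D)^{-1}$ and $(w(y)-w(y_*))^{-1}I$.

Let $\phi$ be smooth, supported in a small neighbourhood of $s_*$, and affine near $s_*$. Apply the Helffer–Sjöstrand formula $\phi(\hat B)=-\frac1\pi\int\bar\partial\tilde\phi(z)R_B(z)\,d^2z$, with an extension satisfying $\bar\partial\tilde\phi=O(|\operatorname{Im}z|^4)$. Dominated convergence gives
$$
x_\pm^\top\phi(\hat B_{t+1})Z_t=L_\pm(\phi)\,x_\pm^\top Z_t+o(Y_t)+O(\zeta_{t+1}), \tag{10}
$$
$$
L_\pm(\phi)=\operatorname*{Res}_{z=s_*}\frac{\phi(z)\,(y\mp\gamma h)}{(y\mp h)(w(y)-w(y_*))}.
$$
The constant in $O(\cdot)$ does not depend on the sequence. Now take $\phi=1$ near $s_*$. Since $Y_t\to0$, Lemma A.1(i) applied to the columns of $Z_t$ gives
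$$Z_t^\top\phi(\hat B_{t+1})Z_t\to\rho^2I. \tag{11}$$
Put $\Lambda_\pm=\rho(y_*\mp\gamma h)/(y_*\mp h)$. Then $\Lambda_-<1$ always.

*The case $h<y_*$.* Here $L_\pm(\phi)=\rho\Lambda_\pm$, and Lemma A.3 gives $\phi(\hat B_{t+1})=Z_{t+1}Z_{t+1}^\top$. By (11), all singular values of $Z_{t+1}^\top Z_t$ tend to $\rho$. Taking norms in (10),
$$a_{t+1}=\Lambda_+a_t+o(Y_t)+O(\zeta_{t+1}),\qquad b_{t+1}=\Lambda_-b_t+o(Y_t)+O(\zeta_{t+1}).$$
Since $\Lambda_+-1$ has the sign of $h-h_c$, adding gives (a) and subtracting gives (9).

*The case $h=y_*$.* Only (b) is at issue, so $Y_{t+1}\to0$. Now $\phi(\hat B_{t+1})=Z_{t+1}Z_{t+1}^\top+\xi\xi^\top$, where $\xi$ is eigenvector number $r+1$. From $F=(y-D)^{-1}$ we get $(\xi^\top x_+)^2\to1-h^{-2}>0$ and $\xi^\top x_-\to0$. The upper sign in (10) therefore gives
$$\|\xi^\top Z_t\|=O(Y_t+a_{t+1}+\zeta_{t+1}).$$
By (11) the singular values of $Z_{t+1}^\top Z_t$ again tend to $\rho$, and the lower sign gives
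$$b_{t+1}=\Lambda_-b_t+o(Y_t+a_{t+1})+O(\zeta_{t+1}).$$
Next apply (10) to $\phi_1(s)=(s-s_*)\phi(s)$. The pole is double, so $L_+(\phi_1)\ne0$. The left side is $o(a_{t+1}+\|\xi^\top Z_t\|)$, because all $r+1$ eigenvalues tend to $s_*$. Hence $a_t=o(Y_t+a_{t+1})+O(\zeta_{t+1})$. The last two estimates give
$$d_{t+1}\ge2a_t-\Lambda_-b_t-o(Y_t)-O(\zeta_{t+1}),$$
and (9) follows.

A rotation by $o(1)$ changes none of the limits used, and the resolvent identity holds for the rotated matrices. This proves the last sentence of (b). ∎

### A.5 Proof of parts (a) and (c)

Let $h<h_c\le1$. We first show by induction that $Y_t\to0$ for each fixed $t$. At fixed times the bulk variance is $\omega_t^2=1-\gamma^{2t}$. Define $F_t$ using $z=y+\omega_t^2/y$. If the earlier overlaps vanish, the derivation of (6) applies with $w=y+\gamma^2\omega_t^2/y$ and $Q_0=0$. It gives
$$F_t(y)=\big(y-(1-\gamma^t)D\big)^{-1}.$$
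Since $(1-\gamma^t)h<\omega_t$, this is bounded on $|y|>\omega_t$. The limiting spectral measure thus has no atom, and $Y_t\to0$.

In particular, time $\ell+1$ is quiet. Lemma A.4(a) and induction give $\max_{t\le T}Y_t=o(1)$ on $\mathcal G_n$. Since $\|M_tv\|$ and $\|M_t^\top u\|$ are at most $KY_t$, this proves (a). Every limit orbit is now silent, and Lemma A.3 gives (c). ∎

### A.6 Escape and persistence

**Lemma A.5.** *If $h>h_c$, then with probability tending to one $Y_t>\delta$ for some $t\in[T/4,T/2]$. Here $\delta$ is as in Lemma A.4, decreased if necessary.*

*Proof.* By Lemma A.4(c) we may assume $h\le y_*$. Choose $J=O(\log n)$ with $(1+\nu)^J>\sqrt n$. Consider a block of times $[t_1-J-\ell,\,t_1+J+1]$. We define three successive events, each with conditional probability bounded below. On $\mathcal G_n$ they are together incompatible with $Y_t\le\delta$ throughout the block.

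If $Y_t\le\delta$ throughout, then (9) and $Y_t\ge|d_t|$ give, for both signs,
$$d_{t+1}\ge(1\pm\nu)d_t-K_0\zeta_{t+1}\qquad(t_1-J\le t\le t_1+J).$$
Let $K_1\ge1$ be a large constant.

*First event.* Require $K_0\sum_{j<J}(1-\nu)^j\zeta_{t_1-j}\le K_1/\sqrt n$. By Markov's inequality this has conditional probability at least $1/2$. It gives $d_{t_1}\ge-2K_1/\sqrt n$.

*Second event.* At time $t_1$, choose a unit vector $e\in\mathbb R^r$ with $Z^\top x_+=a_{t_1}e$. With $\vartheta=10K_1/\sqrt n$, put
$$O_1=\exp\big(\vartheta[u(Ue)^\top-(Ue)u^\top]\big),\qquad O_2=\exp\big(\vartheta[v(Ve)^\top-(Ve)v^\top]\big).$$
Use primes for quantities computed from $O_1B_{t_1}O_2^\top$. Both $U^\top u$ and $V^\top v$ increase by $\vartheta e+O(\vartheta\delta^2+\vartheta^2)$. For small $\delta$ this gives $d'\ge d_{t_1}+\vartheta/2\ge3K_1/\sqrt n$.

Require $K_0\zeta'_{t_1+1}\le K_1/\sqrt n$. If $B_{t_1+1}$ were drawn around $C'$, this event would have probability at least $1/2$. When $\|A_{t_1}\|\le K$, the likelihood ratio of that Gaussian law to the true one has second moment
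$$\exp\big(n\|A'-A_{t_1}\|_F^2/\varsigma^2\big)=O(1).$$
By Cauchy–Schwarz, the true conditional probability is bounded below. When $\|A_{t_1}\|>K$ we are outside $\mathcal G_n$ and impose no requirement. The rotated form of (9) now gives $d_{t_1+1}\ge2K_1/\sqrt n$.

*Third event.* Require $K_0\sum_{j=1}^J(1+\nu)^{-j}\zeta_{t_1+1+j}\le K_1/\sqrt n$. This has conditional probability at least $1/2$. It gives $d_{t_1+J+1}\ge(1+\nu)^JK_1/\sqrt n>1$, which is impossible.

The interval $[T/4,T/2]$ contains a diverging number of disjoint blocks. With probability tending to one, all three events occur in one of them. ∎

Put $p_{t,k}=\sum_{i\le k}\langle u,u_{t,i}\rangle\langle v,v_{t,i}\rangle$ for $k\le r$. Then $p_{t,r}=d_tY_t$.

**Lemma A.6.** *For gapped parameters and $h>0$, every limit orbit satisfies $u^\top M_tv\ge2p_{t,r}\ge0$. Moreover, $Y_t>0$ implies $p_{t+1,r}>0$.*

*Proof.* Write $\|\cdot\|_{(k)}$ for the sum of the top $k$ singular values. Testing against the singular vectors of $B_{t+1}$ and of $A_t$ respectively,
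$$
\lambda h\,p_{t+1,k}\ge\|B_{t+1}\|_{(k)}-\|A_t+\varsigma W_{t+1}\|_{(k)},\qquad\|C_t\|_{(k)}-\|A_t\|_{(k)}\ge\lambda h\,p_{t,k}.
$$
Put $c_j=\psi'(\sigma_j(A_t))-\psi'(\sigma_{j+1}(A_t))$ for $j<k$, and $c_k=\psi'(\sigma_k(A_t))$. These are nonnegative and sum to at most $\psi'(K)<1$. Lemma A.2, convexity of $\psi$ and summation by parts give
$$
\lambda h\,p_{t+1,k}\ge\sum_{j\le k}c_j\big(\|C_t\|_{(j)}-\|A_t\|_{(j)}\big)\ge\lambda h\sum_{j\le k}c_j\,p_{t,j}. \tag{12}
$$
The infimum of $p_{t,k}$ over $t\in\mathbb Z$ and $k\le r$ therefore cannot be negative. Another summation by parts gives $u^\top M_tv\ge\sigma_r(B_t)p_{t,r}\ge2p_{t,r}$.

Suppose $p_{t+1,r}=0$. Since $c_r\ge\psi'(2\beta)>0$, (12) forces $\|C_t\|_{(r)}=\|A_t\|_{(r)}$ and $p_{t,r}=0$. Put $\mathsf a=U_t^\top u$ and $\mathsf c=V_t^\top v$. The matrix $U_t^\top C_t$ has the same singular values as
$$\Big[\ \beta\Sigma_t+\lambda h\,\mathsf a\mathsf c^\top,\quad\lambda h\sqrt{1-\|\mathsf c\|^2}\,\mathsf a\ \Big].$$
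Its nuclear norm is at most $\|C_t\|_{(r)}$, which equals the trace of the square block. By the equality case of trace duality, that block is symmetric and the last column vanishes. Thus $\mathsf a\mathsf c^\top$ is symmetric, traceless and of rank at most one, so it is zero. If $\mathsf a\ne0$, then $\mathsf c=0$ and the last column does not vanish. Hence $\mathsf a=0$. By transposition $\mathsf c=0$, so $Y_t=0$. ∎

### A.7 Proof of part (b)

Work on $\mathcal G_n$, with $n$ large.

*Gapped parameters.* By Lemma A.6 and compactness there is $c_0>0$ with the following property: if $t\in[T/4,T]$ and $Y_t>\delta$, then $d_{t+j}\ge c_0$ for $1\le j\le\ell+1$. If $Y$ stays at most $\delta$ after such a time $t$, the times from $t+\ell+1$ onwards are quiet. Since $\zeta=o(1)$, (9) then keeps $d$ at least $c_0$ until $Y$ next exceeds $\delta$.

With Lemma A.5, this shows that $Y_t\ge\min\{\delta,c_0\}$ on $[T/2,T]$ with probability tending to one. Lemma A.6 and compactness then give $u^\top M_{t+1}v\ge c_1>0$ on that interval. They also give $u^\top M_tv\ge-o(1)$ for all $t\ge\sqrt T$. The first $\sqrt T$ terms are bounded, so $\tau_T\ge c$.

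*Ungapped parameters.* Here $h>1=y_*$. The function $\frac12\|\mathcal P_r(B)\|_F^2$ is the maximum of $\langle B,X\rangle-\frac12\|X\|_F^2$ over $\operatorname{rank}X\le r$. It is therefore convex, with subgradient $\mathcal P_r(B)$. By Lemma A.2, for $t\ge\sqrt T$,
$$
\lambda h\,u^\top M_{t+1}v\ge\frac12\sum_{i\le r}\big[\sigma_i(B_{t+1})^2-\psi(\bar\beta\sigma_i(B_t))^2\big]-o(1).
$$
For $s\ge2$ we have $2\le\psi(\bar\beta s)\le2+\bar\beta(s-2)$, so $s^2-\psi(\bar\beta s)^2\ge4(1-\bar\beta)(s-2)$. Also $\sigma_r(B_t)\ge2-o(1)$. Summing over $t$,
$$
\lambda h\sum_{t\le T}u^\top M_tv\ge2(1-\bar\beta)\sum_{\sqrt T\le t\le T}(\sigma_1(B_t)-2)-o(T).
$$
If the last sum were $o(T)$ along a sequence of outcomes, windows of slowly growing length would give a limit orbit with $\sigma_1\equiv2$. That orbit is silent by Lemma A.2, which contradicts Lemma A.3. Hence $\tau_T\ge c$. ∎

## Appendix B. Proof of Theorem 4.3

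By Proposition 4.1 and the ergodic theorem, the two inner limits equal $\mathbb E_\pi[u^\top Mv]/\chi$, with $\bar G=\chi uv^\top$. Since $\mathbb E_\pi\nabla V=0$,
$$
(1-\theta)\,\mathbb E_\pi[u^\top Mv]=\chi-\theta\,\mathbb E_\pi[u^\top Bv]. \tag{13}
$$
Put $\omega_0^2=1/(2\theta)$, and let $\mathbb E_0$ refer to a matrix with independent $N(0,\omega_0^2/n)$ entries. Then $\mathbb E_\pi[u^\top Bv]=\frac1{2n}\partial_\chi\log\mathcal Z_n$, where
$$
\mathcal Z_n(\chi)=\mathbb E_0\exp\Big(n(\theta-1)\sum_{i\le r}\sigma_i(B)^2+2n\chi\,u^\top Bv\Big).
$$
Let $\mu$ be the semicircle law of variance $\omega_0^2$. Its Stieltjes transform is $m(s)=1/y$ at $s=y+\omega_0^2/y$, for $y\ge\omega_0$. We use two published results.

*Largest singular values* (Benaych-Georges et al., 2012; Guionnet and Husson, 2022). Under $\mathbb E_0$, the vector $(\sigma_1,\dots,\sigma_r)$ satisfies a large deviation principle at speed $n$. The good rate function is $\sum_iI(s_i)$ on $s_1\ge\dots\ge s_r\ge2\omega_0$ and infinite elsewhere, where $I(2\omega_0)=0$ and $I'(s)=2\theta s-2m(s)$.

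*Spherical integrals* (Guionnet and Maïda, 2005, Theorem 6). Let $H_N$ be real symmetric, with empirical law tending to $\mu$ and extreme eigenvalues tending to $\pm s$. For $\xi$ uniform on the unit sphere of $\mathbb R^N$,
$$
\frac1N\log\mathbb E_\xi e^{N\chi\,\xi^\top H_N\xi}\to J(\chi,s)=\begin{cases}\omega_0^2\chi^2,&2\chi\le m(s),\\ \chi s-\frac12-\frac12\int\log(2\chi(s-x))\,\mu(dx),&2\chi>m(s).\end{cases}
$$
In particular $\partial_sJ=(\chi-m(s)/2)_+$. The derivative $\partial_\chi J$ equals $\chi/\theta$ in the first case and $s-1/(2\chi)$ in the second.

By rotation invariance we may take $u,v$ independent and uniform in $\mathcal Z_n$. A uniform unit vector in $\mathbb R^{2n}$ is $\xi=(u\cos\varphi,v\sin\varphi)$, with $\varphi$ independent of $u,v$ and $\sin2\varphi\to1$ in probability. It satisfies $\xi^\top\hat B\xi=\sin(2\varphi)\,u^\top Bv$. The function $\frac1n\log\mathbb E_{u,v}e^{2n\chi u^\top Bv}$ is even, convex and $2\|B\|$-Lipschitz in $\chi$. It therefore has the same limit as the corresponding spherical integral of $\hat B$, namely $2J(\chi,\sigma_1)$.

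The empirical law concentrates at speed $n^2$, so its deviations are negligible. Gaussian concentration gives $\mathbb E_0\exp(nc\sum_{i\le r}\sigma_i^2)\le e^{O(n)}$ for every $c<\theta$, which controls the tails. Varadhan's lemma now gives
$$
\frac1n\log\mathcal Z_n(\chi)\to\max_{s_1\ge\dots\ge s_r\ge2\omega_0}\Big[\sum_{i\le r}\Phi(s_i)+2J(\chi,s_1)\Big],\qquad\Phi(s)=(\theta-1)s^2-I(s).
$$
We have $\Phi'(s)=2m(s)-2s$, and
$$
\partial_s(\Phi+2J)=\max\{2m(s),\,m(s)+2\chi\}-2s. \tag{14}
$$
Both derivatives are strictly decreasing, and the second dominates the first. Let $s(\chi)$ be the unique maximiser of $\Phi+2J$ on $[2\omega_0,\infty)$. The joint maximum is then attained only at $s_1=s(\chi)$ and $s_2=\dots=s_r=s(0)$. Consequently $\sigma_1\to s(\chi)$ in $\pi$-probability. Convexity in $\chi$ and the envelope theorem give $\mathbb E_\pi[u^\top Bv]\to\partial_\chi J(\chi,s(\chi))$.

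The point $s(0)$ has parameter $y_0$ with $y_0^2=\max\{\omega_0^2,1-\omega_0^2\}$, and $1/(2y_0)=\chi_1$. If $\chi\le\chi_1$, then $s(\chi)=s(0)$ and $\partial_\chi J=\chi/\theta$, so (13) gives $\tau=0$.

If $\chi>\chi_1$, then $m(s(\chi))\le m(s(0))<2\chi$, and (13) gives
$$
(1-\theta)\chi\tau=\chi-\theta s(\chi)+\frac\theta{2\chi}. \tag{15}
$$
By (14), the maximiser is the edge $2\omega_0$ exactly when $\theta<1$ and $\chi\le2\omega_0-1/(2\omega_0)=\chi_2$. The right side of (15) is then $(\chi-\chi_1)^2/\chi$, which gives the pinned formula.

Otherwise (14) vanishes at $s=\chi+1/(2y)$, where $y>\omega_0$ solves
$$y^2-\chi y+\frac{1-\theta}{2\theta}=0 .$$
The product of the roots is less than $\omega_0^2$, so $y$ is the larger root:
$$2y=\chi+\sqrt{\chi^2+2-2/\theta}.$$
Substituting $s=\chi+1/(2y)$ and $y-\chi=-(1-\theta)/(2\theta y)$ in (15) gives $\tau=1-1/(2\chi y)^2$, which is the separated formula. ∎
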